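\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Remote Empirical Coordination\\ Without Random Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the achievability theorems of
Mylonakis, Stavrou and Skoglund for remote empirical coordination. In their
model, alphabets are finite, and $L$ agents see conditionally independent
noisy copies $\hat X$ of a memoryless action $X$ and report to a node that
produces an action $Y$. Let $\hat Y$ satisfy $X-\hat X-\hat Y$ and
$\|p_{X,\hat Y}-p_{X,Y}\|_{TV}\le\Delta$. The theorems state that fidelity
$\Delta$ is attained, up to closure, if one agent has rate
$I(\hat X;\hat Y)$ or, when $L\to\infty$, if every agent has rate
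$I(\hat X;\hat Y|X)$. For the first statement, we add words to a codebook
until no word helps much. For the second, the agents take turns forwarding raw
symbols, which shows that any positive rate per agent is enough. The only
limit theorem used is the weak law of large numbers.
\end{abstract}

\section{Introduction}
A device in a network often has to match its behaviour to an event that it
learns about only through noisy sensors with limited links. When the aim is to
reproduce the event, this is the {\it remote source coding problem}
\cite{dobrushin,berger,witsenhausen} or, with several sensors, the
{\it CEO problem} \cite{ceo}. When the aim is a prescribed joint type of the
event and the response, it is a problem of {\it empirical coordination}, in
either the perfect form \cite{cuff} or the imperfect form
\cite{kramer,fidelity}.

Mylonakis, Stavrou and Skoglund \cite{remote} proved inner bounds for this
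problem with $L$ agents, both for finite $L$ and for $L\to\infty$. They use
random codebooks and six auxiliary lemmas, among them the Markov lemma. For
$L\to\infty$ they add binning and joint decoding of all the agents' codewords,
and for imperfect coordination they invoke a theorem of \cite{fidelity}. We
know of no other published proof of their bound for $L\to\infty$.

The bound for finite $L$ uses a single agent, a case that goes back to Kramer
and Savari \cite{kramer}, and it can be reached by several known routes. These
include the strong Markov lemma of \cite{cuff} and the Wyner--Ziv style
argument of Raginsky \cite{raginsky}. The shortest routes we know are the
following. Kostina and Verd\'u \cite[Theorem~3 and Corollary~2]{kostina}
average over a random codebook, integrate over level sets, and apply a
one-shot covering lemma. The likelihood encoder of Cuff and Song \cite{song}
combines a random codebook and a randomized encoder with the soft covering
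lemma. Channel simulation \cite{li,hill} uses a sampler with common
randomness, whose index length must be bounded and whose randomness must then
be removed.

In this note, we prove all four theorems of \cite{remote} with no random
codebook, typical sets, binning, covering lemma or Markov lemma. Each of the
two codes is deterministic and is analysed in one displayed inequality.
Sections III and IV state the results for perfect coordination, Section V
deduces those for imperfect coordination, and Appendix A contains the two
constructions. Theorems 1--4 below contain Theorems 1--4 of \cite{remote},
respectively.

The ingredients have clear precedents. Averaging the distortion given the
observation is the standard reduction of
\cite{dobrushin,berger,witsenhausen}, also used in \cite{kostina}. Taking
turns is time sharing, as in \cite[Lemma~1]{cuff}. Enlarging a code until this
is no longer possible is Feinstein's idea \cite{feinstein}, and
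\cite{csiszar} combines it with typical sets to prove the rate-distortion
theorem. Bounding the cost of a solution by the gain from one more element
comes from facility location \cite{cornuejols,charikar}. Barman and Fawzi
\cite[Lemma~3.2]{barman} applied that idea to channel coding, and theirs is
the closest argument we know to our proof of Theorem~\ref{th:finite}. Our
contribution is to show that these ideas, in their most elementary form,
suffice for remote coordination. No result of the cited works is used in the
proofs.

\section{General Definitions}
We use the model of \cite{remote}. The alphabets $\mathbb X$ (of $X,\hat X$)
and $\mathbb Y$ (of $Y,\hat Y$) are finite, rates are nonnegative, and
logarithms are in base $2$. The tuples
$(X_k,\hat X_{1k},\dots,\hat X_{Lk})$, $k=1,\dots,n$, are i.i.d.\ with
probability mass function (PMF)
\[
p_0(x)\prod_{l=1}^L p_{\hat X|X}(\hat x_l|x),
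\]
and agent $l$ sees $\hat X_l^n=(\hat X_{l1},\dots,\hat X_{ln})$. The desired
PMF is $p_{X,Y}=p_0\,p_{Y|X}$. The hypothesis $X-\hat X-Y$ means that
$p_{X,Y}$ is a marginal of $p_0\,p_{\hat X|X}\,p_{Y|\hat X}$ for some channel
$p_{Y|\hat X}$. Mutual informations then refer to this joint PMF.

\begin{definition}[Joint type and total variation]
For sequences $x^n,y^n$, let $P_{x^n,y^n}(x,y)$ be the fraction of indices $k$
with $(x_k,y_k)=(x,y)$. For PMFs $p,q$, let
$\|p-q\|_{TV}\triangleq\frac12\sum_{x,y}|p(x,y)-q(x,y)|$. We abbreviate
\[
t(x^n,y^n)\triangleq\|P_{x^n,y^n}-p_{X,Y}\|_{TV}\in[0,1].
\]
\end{definition}

\begin{definition}[Coordination code]
A code of length $n$ and rates $(R_1,\dots,R_L)$ has $L$ encoders and one
decoder, all deterministic. Encoder $l$ maps $\hat X_l^n$ to one of at most
$2^{nR_l}$ messages, and the decoder maps the $L$ messages to
$Y^n\in\mathbb Y^n$. The {\it error} of the code is $\E\,t(X^n,Y^n)$.
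\end{definition}

Since $t$ is bounded, the error tends to zero exactly when $t(X^n,Y^n)\to0$ in
probability, which is the criterion for perfect coordination in \cite{remote}.

\section{Finite number of agents}
We first treat a fixed number $L$ of agents.

\begin{definition}[Perfect coordination, $L$ finite]
The PMF $p_{X,Y}$ is achievable at rates $(R_1,\dots,R_L)$ if there are codes
with these rates, one for each $n$, whose errors tend to zero. The
coordination capacity region $C^P_L$ is the closure of the set of achievable
tuples $(R_1,\dots,R_L,p_{Y|X})$.
\end{definition}

\begin{theorem}\label{th:finite}
Suppose that $X-\hat X-Y$. If $R_l>I(\hat X;Y)$ for some $l$, then $p_{X,Y}$
is achievable at rates $(R_1,\dots,R_L)$. Hence, by closure,
\[
C^P_L\supseteq\left\{
\begin{array}{l}
(R_1,\dots,R_L,p_{Y|X}):\ X-\hat X-Y,\\
R_l\ge I(\hat X;Y)\ \text{for some } l
\end{array}\right\}.
\]
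\end{theorem}
\begin{IEEEproof}
The code is constructed in Appendix A.
\end{IEEEproof}

\begin{remark}
A stopping rule for the codebook does the work of the covering lemma. The gain
is in simplicity, not in finite-length performance: the term $2^{nr}/M$ in
\eqref{eq:main} decays exponentially, while its counterpart in
\cite[Corollary~2]{kostina} decays doubly exponentially.
\end{remark}

\section{Infinite number of agents}
We now give every agent the same rate $R_{\mathrm{ag}}$ and let $L$ grow.

\begin{definition}[Perfect coordination, $L\to\infty$]
The PMF $p_{X,Y}$ is achievable at rate per agent $R_{\mathrm{ag}}$ if there
are codes with $R_1=\dots=R_L=R_{\mathrm{ag}}$ whose errors tend to zero when
first $L\to\infty$ and then $n\to\infty$. The region $C^P_\infty$ is the
closure of the set of achievable pairs $(R_{\mathrm{ag}},p_{Y|X})$.
\end{definition}

\begin{theorem}\label{th:infinite}
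Suppose that $X-\hat X-Y$. Whenever
\begin{equation}\label{eq:rate}
R_{\mathrm{ag}}\ge\Big(\frac1L+\frac1n\Big)\log|\mathbb X|,
\end{equation}
there is a code of length $n$ for $L$ agents, each of rate $R_{\mathrm{ag}}$,
with error at most
\[
\epsilon_n\triangleq\tfrac12\sqrt{|\mathbb X||\mathbb Y|/n}.
\]
Hence $p_{X,Y}$ is achievable at every $R_{\mathrm{ag}}>0$ and, by closure,
\[
C^P_\infty\supseteq
\big\{(R_{\mathrm{ag}},p_{Y|X}):\ X-\hat X-Y,\ R_{\mathrm{ag}}\ge0\big\}.
\]
\end{theorem}
\begin{IEEEproof}
The code is constructed in Appendix A.
\end{IEEEproof}

\begin{remark}
Since $I(\hat X;Y|X)\ge0$, this contains \cite[Theorem~2]{remote}, which
assumes $R_{\mathrm{ag}}\ge I(\hat X;Y|X)$. The error bound does not depend on
$L$, so the order of the two limits is immaterial.
\end{remark}

\begin{remark}
It is suggested in \cite[Remark~1]{remote} that, for finite $L$, perfect
coordination fails when every rate is below $I(\hat X;Y)$.
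Theorem~\ref{th:infinite} shows that this is not so in general. If
$X-\hat X-Y$, $I(\hat X;Y)>0$ and $L>\log|\mathbb X|/I(\hat X;Y)$, then any
common rate strictly between $L^{-1}\log|\mathbb X|$ and $I(\hat X;Y)$
satisfies \eqref{eq:rate} for all large $n$.
\end{remark}

\section{Imperfect empirical coordination}
Here the desired PMF $p_{X,Y}=p_0\,p_{Y|X}$ need not satisfy any Markov
condition. Call $\hat Y$ {\it $\Delta$-admissible} if
\[
X-\hat X-\hat Y\quad\text{and}\quad
\|p_{X,\hat Y}-p_{X,Y}\|_{TV}\le\Delta .
\]
For such a $\hat Y$ and any code, the triangle inequality gives
\begin{equation}\label{eq:triangle}
\E\,t(X^n,Y^n)\le\Delta+\E\|P_{X^n,Y^n}-p_{X,\hat Y}\|_{TV}.
\end{equation}

\subsection{Finite number of agents}
\begin{definition}[Rate-distortion-coordination region, $L$ finite]
The region $R^I_L(p_{Y|X})$ is the closure of the set of tuples
$(R_1,\dots,R_L,\Delta)$ such that, for all large $n$, some code with these
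rates has error at most $\Delta$.
\end{definition}

\begin{theorem}
If $\hat Y$ is $\Delta$-admissible and $R_l\ge I(\hat X;\hat Y)$ for some $l$,
then $(R_1,\dots,R_L,\Delta)\in R^I_L(p_{Y|X})$.
\end{theorem}
\begin{IEEEproof}
Raise $R_l$ by $\eta>0$ and apply Theorem~\ref{th:finite} to $p_{X,\hat Y}$.
By \eqref{eq:triangle}, the error is at most $\Delta+\eta$ for all large $n$.
Let $\eta\to0$.
\end{IEEEproof}

\subsection{Infinite number of agents}
\begin{definition}[Rate-distortion-coordination region, $L\to\infty$]
The region $R^I_\infty(p_{Y|X})$ is the closure of the set of pairs
$(R_{\mathrm{ag}},\Delta)$ for which there are $\bar L$ and $N$ such that,
whenever $L>\bar L$ and $n>N$, some code with rate per agent $R_{\mathrm{ag}}$
has error at most $\Delta$.
\end{definition}

\begin{theorem}
If a $\Delta$-admissible $\hat Y$ exists, then
$(R_{\mathrm{ag}},\Delta)\in R^I_\infty(p_{Y|X})$ for every
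$R_{\mathrm{ag}}\ge0$. In particular, this holds for
$R_{\mathrm{ag}}\ge\min I(\hat X;\hat Y|X)$, the minimum being over
$\Delta$-admissible $\hat Y$.
\end{theorem}
\begin{IEEEproof}
Raise $R_{\mathrm{ag}}$ by $\eta>0$ and apply Theorem~\ref{th:infinite} to
$p_{X,\hat Y}$. Once $L,n\ge2\log|\mathbb X|/\eta$ and $\epsilon_n\le\eta$,
condition \eqref{eq:rate} holds and \eqref{eq:triangle} bounds the error by
$\Delta+\eta$. Let $\eta\to0$.
\end{IEEEproof}

\section*{Appendix A\\ Proofs of Theorems 1 and 2}
Both codes work with a sequence $U=(U_1,\dots,U_n)$ for which the pairs
$(X_k,U_k)$ are i.i.d.\ with PMF $p_{X,\hat X}$. For $u\in\mathbb X^n$ and
$v\in\mathbb Y^n$, let
\[
d(u,v)\triangleq\E\big[t(X^n,v)\,\big|\,U=u\big]\in[0,1],
\]
with $d(u,v)=0$ if $u$ has probability zero. If $W\in\mathbb Y^n$ is
conditionally independent of $X^n$ given $U$, then conditioning on $(U,W)$
gives $\E\,t(X^n,W)=\E\,d(U,W)$. We use this identity in two ways.

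First, a code whose output $Y^n$ is a function of $U$ has error
$\E\,d(U,Y^n)$.

Second, for the analysis only, let $V$ be the output of the memoryless channel
$p_{Y|\hat X}$ with input $U$. The pairs $(X_k,V_k)$ are i.i.d.\ with PMF
$p_{X,Y}$, so $P_{X^n,V}(x,y)$ has mean $p_{X,Y}(x,y)$ and variance at most
$p_{X,Y}(x,y)/n$. By the Cauchy--Schwarz inequality,
\begin{align}
\E\,d(U,V)&=\E\,t(X^n,V)\nonumber\\
&\le\frac12\sum_{x,y}\sqrt{p_{X,Y}(x,y)/n}\le\epsilon_n.\label{eq:ideal}
\end{align}

\begin{IEEEproof}[Proof of Theorem 1]
\begin{itemize}
\item \textit{Setup:} Let $U=\hat X_l^n$ and $M=\lfloor2^{nR_l}\rfloor$, and
fix $r$ with $I(\hat X;Y)<r<R_l$. For a nonempty set $C\subseteq\mathbb Y^n$,
write $d(u,C)\triangleq\min_{v\in C}d(u,v)$.

\item \textit{Codebook design:} Start with any one word in $C$. As long as
adding some word lowers $\E\,d(U,C)$ by more than $1/M$, add such a word.
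Since $\E\,d(U,C)\in[0,1]$, there are fewer than $M$ additions, so the final
$C$ has at most $M$ words. Adding a further word $v$ would lower $d(u,C)$ by
\[
g(u,v)\triangleq\max\{d(u,C)-d(u,v),\,0\}\in[0,1].
\]
Because the process has stopped,
\begin{equation}\label{eq:stop}
\E\,g(U,v)\le1/M\quad\text{for every } v\in\mathbb Y^n.
\end{equation}

\item \textit{Encoder and decoder design:} Agent $l$ sends the index of the
first word $v\in C$ that minimizes $d(U,v)$, and the decoder outputs that
word. The other agents send a constant.

\item \textit{Performance analysis:} The error is $\E\,d(U,C)$. Let
\[
B\triangleq\{(u,v):p_{U,V}(u,v)>2^{nr}p_U(u)p_V(v)\}
\]
and $\beta_n\triangleq\Pr\{(U,V)\in B\}$. Using $g\le1$ on $B$ and
$p_{U,V}\le2^{nr}p_Up_V$ off $B$, together with \eqref{eq:ideal} and
\eqref{eq:stop}, we get
\begin{align}
\E\,d(U,C)&\le\E\,d(U,V)+\E\,g(U,V)\nonumber\\
&\le\epsilon_n+\beta_n+2^{nr}\sum_v p_V(v)\,\E\,g(U,v)\nonumber\\
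&\le\epsilon_n+\beta_n+2^{nr}/M.\label{eq:main}
\end{align}
The last term tends to zero because $r<R_l$. Finally,
$\log\frac{p_{U,V}(U,V)}{p_U(U)p_V(V)}$ is a sum of $n$ bounded i.i.d.\ terms
with mean $I(\hat X;Y)<r$, so $\beta_n\to0$ by the weak law of large numbers.
\end{itemize}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 2]
\begin{itemize}
\item \textit{Setup:} Assign time $k$ to the agent $l(k)\in\{1,\dots,L\}$ with
$l(k)\equiv k\pmod L$, and let $U_k=\hat X_{l(k),k}$. Different times are
independent and all agents have the same observation channel, so the pairs
$(X_k,U_k)$ are i.i.d.\ with PMF $p_{X,\hat X}$.

\item \textit{Encoder design:} Each agent sends, uncoded, the symbols it
observed at its own times. There are at most $n/L+1$ of them, so by
\eqref{eq:rate} it needs at most $2^{nR_{\mathrm{ag}}}$ messages.

\item \textit{Decoder design:} The decoder now knows $U$. It outputs the first
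word $v\in\mathbb Y^n$ that minimizes $d(U,v)$.

\item \textit{Performance analysis:} By \eqref{eq:ideal}, the error is
\[
\E\min_v d(U,v)\le\E\,d(U,V)\le\epsilon_n .
\]
\end{itemize}
\end{IEEEproof}

\end{document}
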